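# The Sample Complexity of Learning Mixed Tensor Network States

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix product density operators (MPDOs) and projected entangled pair operators (PEPOs) are standard compact models of noisy quantum systems. The number of samples needed to learn them in trace distance has remained open: existing guarantees use the Frobenius norm, grow with the rank of the state, or require a well-conditioned representation. We determine this number up to a universal constant. For $n$ sites of dimension $d$ and bond dimension $r\ge2$, with $n$ at least polylogarithmic in $r$, error $\varepsilon$ takes $\Theta(nd^2r^2\log n/\varepsilon^2)$ copies for MPDOs and $\Theta(nd^2r^4\log n/\varepsilon^2)$ copies for PEPOs. Both upper bounds come from a general theorem: any family of mixed states parameterized by polynomials of degree $q$ in $N$ variables can be learned from $m$ copies with expected infidelity $O(N\log(4q)/m)$, whatever the ambient dimension. We also show that large joint measurements are unavoidable. For fixed $d$, $r$ and accuracy, one measurement of $Cn\log n$ copies suffices, whereas a learner that measures only $cn\log n$ copies at a time needs exponentially many rounds.

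## 1 Introduction

Learning a quantum state from independent copies is the noncommutative version of density estimation. For an arbitrary state of $n$ particles, the number of copies required is exponential in $n$ [12, 18]. Tensor networks offer a way around this cost, since they describe many states of interest with a number of parameters linear in $n$. For pure states on a chain, efficient learners have long been known [9]. Noisy and thermal systems, however, are in mixed states, which often have exponentially large rank.

For mixed states the choice of loss is decisive. The trace distance plays the role of total variation and controls the predictions for every measurement. The Frobenius distance is easier to analyze but may be uninformative. If $X$ is a tensor product of $n$ Pauli matrices, then $(I+X)/2^n$ is an MPDO of bond dimension two. Its trace distance from the maximally mixed state is $1/2$, while its Frobenius distance is $2^{-n/2}$.

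We determine the sample complexity of mixed tensor network states in trace distance and in infidelity. A direct covering argument meets two obstacles. The trace norm can be exponentially larger than the Frobenius norm that canonical forms control, and an MPDO need not have a purification of comparable bond dimension [10]. Our analysis instead uses only the degree and the number of variables of the parameterization. We first prove that the tensor powers of all states of the model near a given point are dominated by one operator of small trace. We then relate the risk of a measurement to the information carried by one additional copy. Together, these two estimates give a recursion whose solution is the optimal rate.

**Related work.** Baumgratz et al. [4] reconstruct MPDOs from local marginals under an invertibility condition. Fanizza et al. [11] prove that $\tilde O(n^3)$ copies suffice in trace distance for chains that can be reconstructed locally, with a bound that depends on singular values of the correlation maps. Without such assumptions, Qin et al. [20, 21] obtain Frobenius error $\varepsilon$ from $O(nd^2r^2\log n/\varepsilon^2)$ copies. Qin and Zhu [22] prove the analogous bound, with $r^4$, for PEPOs with bounded factors. Converting these guarantees to trace distance costs a factor equal to the rank, which can be $d^n$. Whether Frobenius bounds lead to good trace distance bounds is raised in [11]. The lower bound in [21] is restricted to unbiased estimators, and its authors point out that the optimal sample complexity is not characterized. Hypothesis selection [3] over an exponentially fine Frobenius net gives a bound for MPDOs that is polynomial, but far from linear, in $n$.

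For pure states, recent results cover proper agnostic learning of tree networks [5] and states of bounded gate complexity [28]. For unstructured states of given rank, the optimal infidelity rate was obtained in [19]. Exponential lower bounds for single-copy measurements, based on the states $(I+X)/2^n$ above, appear in [6], although two-copy measurements learn those states efficiently [14]. Hierarchies of multi-copy tasks are constructed in [17], and a smooth tradeoff between measurement size and sample size for unstructured tomography is proved in [7].

Our proofs use several earlier ideas. Khavari and Rabusseau [15] treat a network with $n$ cores and $N$ parameters as a polynomial map of degree $n$, and bound the pseudo-dimension of the associated linear models by $O(N\log n)$. We use the same description. Bounding risk by information is classical in density estimation [26], as is localization to remove a logarithm of the sample size [27]. Global domination of tensor powers underlies the postselection technique [8].

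**Summary of contributions.** We prove an *upper bound for every polynomial family of mixed states* (Theorem 2), which applies to arbitrary tensor networks with no assumption on rank, norms or conditioning (Section 4.2). We prove *matching lower bounds for MPDOs and PEPOs*, simultaneously in $n$, $d$, $r$ and $\varepsilon$ (Theorem 6). In particular, a number of copies proportional to the number of parameters is insufficient, by exactly a factor of order $\log n$. Finally, for fixed $d$ and $r$, we find *how many copies must be measured jointly* to avoid exponential sample complexity (Theorem 7). Table 1 collects the bounds.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are natural, and $c,C$ denote positive universal constants. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$. For Hermitian matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

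### 2.1 States, Measurements and Sample Complexity

A *state* is a positive semidefinite matrix of trace one. A *measurement* is a finite family $(E_y)$ of positive semidefinite matrices summing to $I$. On the state $\rho$, it returns $y$ with probability $\operatorname{tr}(E_y\rho)$. We use the trace and Hellinger distances
$$d_{\rm tr}(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1,\qquad d_H(\rho,\sigma)=\|\sqrt\rho-\sqrt\sigma\|_2 .$$
We have $d_H^2=2-2\operatorname{tr}(\sqrt\rho\sqrt\sigma)\le2$. By the Fuchs–van de Graaf inequality [25], the *infidelity* $1-\|\sqrt\rho\sqrt\sigma\|_1^2$ satisfies
$$d_{\rm tr}^2\ \le\ 1-\|\sqrt\rho\sqrt\sigma\|_1^2\ \le\ d_H^2 .$$
We prove upper bounds for $d_H$ and lower bounds for $d_{\rm tr}$, so the results hold for all three losses.

An *estimator* measures $\rho^{\otimes m}$ and returns a state $\hat\rho$ determined by the outcome. The *sample complexity* $m(\mathcal F,\varepsilon)$ of a family $\mathcal F$ is the least $m$ for which some estimator achieves $d_{\rm tr}(\hat\rho,\rho)\le\varepsilon$ with probability at least $2/3$ for every $\rho\in\mathcal F$.

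### 2.2 Entropy and Trace Inequalities

Let $S(\rho)=-\operatorname{tr}\rho\log\rho$ and $D(\rho\|\omega)=\operatorname{tr}\rho(\log\rho-\log\omega)$. We use the following standard facts [25]. The conditional entropy $S(A|B)=S(AB)-S(B)$ does not decrease when a channel is applied to $B$. If $\rho\preceq e^\lambda\omega$, then $D(\rho\|\omega)\le\lambda$. For any ensemble $(p_i,\rho_i)$ and any state $\omega$,
$$S\Big(\sum_ip_i\rho_i\Big)-\sum_ip_iS(\rho_i)\le\sum_ip_iD(\rho_i\|\omega).\tag{1}$$
By Holevo's theorem, the left side bounds the mutual information between $i$ and the outcome of any measurement of $\rho_i$.

The Peierls–Bogoliubov inequality states that $\operatorname{tr}e^{\log\rho+Z}\ge e^{\operatorname{tr}\rho Z}$ for a positive definite state $\rho$ and Hermitian $Z$. We also need Lieb's three-matrix inequality [16], in the form given by Sutter, Berta and Tomamichel [23]. For Hermitian $Z_1,Z_2,Z_3$,
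$$\operatorname{tr}e^{Z_1+Z_2+Z_3}\le\int_{\mathbb R}\operatorname{tr}\Big(e^{Z_1}e^{\frac{1+\mathrm it}2Z_2}e^{Z_3}e^{\frac{1-\mathrm it}2Z_2}\Big)\mu(t)\,dt,\tag{2}$$
where $\mu(t)=\frac\pi2(1+\cosh\pi t)^{-1}$ is a probability density.

## 3 Tensor Network Models for Mixed States

### 3.1 Tensor Networks and Polynomial Families

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices, called *sites*, each carrying the space $\mathbb C^d$. Give each edge $e$ a *bond dimension* $r_e\ge1$. A *core* at $v$ assigns a matrix $A_v(\alpha_v)\in\mathbb C^{d\times d}$ to each choice $\alpha_v$ of indices on the edges at $v$. The network represents the operator
$$\sum_{\alpha\in\prod_e[r_e]}\ \bigotimes_{v\in V}A_v(\alpha_v).\tag{3}$$
We denote by $\mathcal F(G,d,r)$ the set of all states of the form (3) with every $r_e\le r$. The cores themselves are unconstrained. After padding with zeros, their total number of entries is
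$$N_G=d^2\sum_{v\in V}r^{\deg v}.$$
Bond dimensions add, edge by edge, under sums of operators. To see this, take block diagonal cores: since $G$ is connected, every nonzero term of (3) uses the same block at all sites.

**Definition 1.** Let $N,q\ge1$. A nonempty family $\mathcal F$ of states on $\mathbb C^Q$ is *$(N,q)$-polynomial* if it is contained in the image of a map $\mathbb C^N\to\mathbb C^{Q\times Q}$ whose entries are polynomials of degree at most $q$.

By (3), the family $\mathcal F(G,d,r)$ is $(N_G,n)$-polynomial.

### 3.2 Examples

**MPDOs and PEPOs.** When $G$ is a path, $\mathcal F(G,d,r)$ is the class of MPDOs, and $N_G\le nd^2r^2$. When $G$ is a square grid, it is the class of PEPOs, and $N_G\le nd^2r^4$.

**Finitely correlated states.** The $n$-site marginal of a translation-invariant finitely correlated state with a realization of dimension $r$ is a chain with one repeated core and two boundary vectors. These marginals form a $(d^2r^2+2r,\,n+2)$-polynomial family.

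**Other models.** The outputs of a circuit of $g$ unknown two-qubit channels, with fixed layout and input, form a $(256g,g)$-polynomial family. States of rank at most $k$ on $\mathbb C^Q$ are products of a $Q\times k$ and a $k\times Q$ matrix, so they form a $(2Qk,2)$-polynomial family.

## 4 Upper Bounds on the Sample Complexity

### 4.1 A Risk Bound for Polynomial Families

Throughout, we put $\Lambda=N\log(4q)$.

**Theorem 2.** *Let $\mathcal F$ be $(N,q)$-polynomial. For every $m\ge1$, there is an estimator that uses $m$ copies, takes values in $\mathcal F$, and satisfies*
$$\sup_{\rho\in\mathcal F}\ \mathbb E\,d_H^2(\hat\rho,\rho)\le\frac{110\,N\log(4q)}m .$$
*In particular, $m(\mathcal F,\varepsilon)\le\lceil330\,N\log(4q)/\varepsilon^2\rceil$.*

The bound contains neither the dimension $Q$ nor a factor $\log m$. Its proof rests on two statements, and only the first uses the polynomial structure.

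**Proposition 3 (local domination).** *Let $\mathcal F$ be $(N,q)$-polynomial. For every state $\sigma$ and every $m\ge1$, there is a state $\omega$ such that*
$$\rho^{\otimes m}\preceq\exp\Big(10\Lambda+\frac m{16}\,d_H^2(\rho,\sigma)\Big)\,\omega\qquad\text{for all }\rho\in\mathcal F.$$

As a function of the parameters, $\rho^{\otimes m}$ has degree up to $mq$. We show that its expansion around $\sigma$ is concentrated on the first $O(\Lambda+m\,d_H^2(\rho,\sigma))$ terms. Counting monomials in those terms gives a prefactor $e^{10\Lambda}$ that does not grow with $m$.

**Proposition 4 (risk from information).** *Let $(p_i)$ be a finite probability vector, and let $\rho_i$ and $\beta_i$ be states on two systems. Put*
$$J=S\Big(\sum_ip_i\,\rho_i\otimes\beta_i\Big)-S\Big(\sum_ip_i\beta_i\Big)-\sum_ip_iS(\rho_i).$$
*There is a measurement $(E_j)$ on the second system such that*
$$\sum_{i,j}p_i\operatorname{tr}(E_j\beta_i)\,d_H^2(\rho_i,\rho_j)\le2J.$$

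For $\beta_i=\rho_i^{\otimes m}$, the quantity $J=J_m$ is the information about $i$ in one new copy, given $m$ others. Proposition 4 turns the first $m$ copies into an estimate. Proposition 3, centered at that estimate, bounds the information in the next $m$ copies. This yields $mJ_{2m}\le10\Lambda+mJ_m/8$, and hence $J_m=O(\Lambda/m)$. Full proofs are in Appendix A.1.

### 4.2 Special Cases

**Corollary 5.** *For every connected graph $G$ on $n\ge2$ sites and every $\varepsilon\in(0,1)$,*
$$m(\mathcal F(G,d,r),\varepsilon)=O(N_G\log n/\varepsilon^2).$$
*The same number of copies gives infidelity at most $\varepsilon^2$.*

**MPDOs and PEPOs.** The corollary gives $O(nd^2r^2\log n/\varepsilon^2)$ and $O(nd^2r^4\log n/\varepsilon^2)$ copies. These are the sample sizes that [21, 22] need for the Frobenius norm, so the rank factor in their trace distance bounds is removed. The local reconstruction and singular value assumptions of [11] are not needed either. Those works use much simpler measurements than ours, and Theorem 7 shows that such measurements cannot suffice for the whole class.

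**Finitely correlated states.** An $n$-site marginal can be learned from $O(d^2r^2\log n/\varepsilon^2)$ copies of that marginal. The algorithm of [11] needs access only to short marginals, but its bound is quadratic in $n$ and depends on conditioning.

**Other models.** Outputs of noisy circuits with a known layout can be learned from $O(g\log(4g)/\varepsilon^2)$ copies. For states of rank $k$, Theorem 2 recovers the known optimal infidelity rate $O(Qk/m)$ of [19], without representation theory.

## 5 Lower Bounds

We first show that Corollary 5 is sharp, including its logarithm.

**Theorem 6.** *Let $d,r\ge2$ and $0<\varepsilon\le1/17$.*

*(a) Let $\nu\in\{1,2\}$, and let $G$ be the grid $[w]^\nu$ with $n=w^\nu$ sites and $w\ge C\log^2r$. Then*
$$m(\mathcal F(G,d,r),\varepsilon)\ge c\,nd^2r^{2\nu}\log n/\varepsilon^2.$$

*(b) For every connected graph $G$ with $n\ge C$ sites, $m(\mathcal F(G,d,r),\varepsilon)\ge c\,nd^2\log n/\varepsilon^2$.*

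The hard states are perturbations of a maximally mixed state by tensor products of reflections. Small changes in the individual factors accumulate across the sites, so each parameter can store order $\log n$ bits. Neighboring sites act as addresses that select among order $r^{2\nu}$ reflections. The proof is in Appendix A.2.

The condition $r\ge2$ is necessary. For $r=1$ the states are products, $d_H^2$ is subadditive over sites, and Theorem 2 applied to each site gives $O(nd^2/\varepsilon^2)$ copies.

| Model | Sample complexity | Condition for the lower bound |
|---|---|---|
| MPDO | $\Theta(nd^2r^2\log n/\varepsilon^2)$ | $n\ge C\log^2r$ |
| PEPO | $\Theta(nd^2r^4\log n/\varepsilon^2)$ | $\sqrt n\ge C\log^2r$ |
| Connected graph of bounded degree, $r$ fixed | $\Theta(nd^2\log n/\varepsilon^2)$ | $n\ge C$ |

*Table 1: Copies needed for trace distance $\varepsilon\le1/17$, or for infidelity $\varepsilon^2$, when $d,r\ge2$.*

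We next consider limited measurements. A *$k$-copy learner* works in rounds. In each round it measures $k$ fresh copies jointly and keeps only the classical outcome. The measurement may depend on all earlier outcomes.

**Theorem 7.** *Let $G$ be a connected graph with $n\ge C$ sites, let $d,r\ge2$, and let $k\le cn\log n$. Any $k$-copy learner that achieves trace distance $1/5$ with probability at least $2/3$ on $\mathcal F(G,d,r)$ uses at least $e^{cn}$ rounds.*

The proof is in Appendix A.3. For bounded degree and fixed $d,r$, Corollary 5 shows that a single round suffices once $k$ is a large enough multiple of $n\log n$. A constant-factor change in the measurement size therefore moves the sample complexity from nearly linear to exponential.

## 6 Conclusion

We have determined the sample complexity of MPDOs and PEPOs in trace distance and infidelity. It exceeds the parameter count by a factor of order $\log n$. For fixed $d$, $r$ and accuracy, every sample-efficient learner must measure a constant fraction of that many copies at once. The upper bound holds for any polynomial family of states.

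Our estimator comes from a minimax argument, and we make no claim about its running time. Two further questions remain open: whether the same rate holds in the agnostic setting, and how the threshold of Theorem 7 depends on $d$, $r$ and $\varepsilon$.

## References

[1] G. Andrews, R. Askey, R. Roy. *Special Functions*. Cambridge University Press, 1999.

[2] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

[3] C. Bădescu, R. O'Donnell. Improved quantum data analysis. *STOC*, 2021.

[4] T. Baumgratz, D. Gross, M. Cramer, M. Plenio. Scalable reconstruction of density matrices. *Phys. Rev. Lett.*, 2013.

[5] C. Cedillo Vayson de Pradenne, J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148.

[6] S. Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. *FOCS*, 2021.

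[7] S. Chen, J. Li, A. Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. *STOC*, 2024.

[8] M. Christandl, R. König, R. Renner. Postselection technique for quantum channels with applications to quantum cryptography. *Phys. Rev. Lett.*, 2009.

[9] M. Cramer et al. Efficient quantum state tomography. *Nature Communications*, 2010.

[10] G. De las Cuevas, N. Schuch, D. Pérez-García, J. I. Cirac. Purifications of multipartite states: limitations and constructive methods. *New J. Phys.*, 2013.

[11] M. Fanizza, N. Galke, J. Lumbreras, C. Rouzé, A. Winter. Learning finitely correlated states: stability of the spectral reconstruction. arXiv:2312.07516.

[12] J. Haah, A. Harrow, Z. Ji, X. Wu, N. Yu. Sample-optimal tomography of quantum states. *IEEE Trans. Inf. Theory*, 2017.

[13] P. Hausladen, W. Wootters. A "pretty good" measurement for distinguishing quantum states. *J. Modern Optics*, 1994.

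[14] H.-Y. Huang, R. Kueng, J. Preskill. Information-theoretic bounds on quantum advantage in machine learning. *Phys. Rev. Lett.*, 2021.

[15] B. Khavari, G. Rabusseau. Lower and upper bounds on the VC-dimension of tensor network models. arXiv:2106.11827.

[16] E. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.*, 1973.

[17] J. Nöller, V. Tran, M. Gachechiladze, R. Kueng. An infinite hierarchy of multi-copy quantum learning tasks. arXiv:2510.08070.

[18] R. O'Donnell, J. Wright. Efficient quantum tomography. *STOC*, 2016.

[19] A. Pelecanos, J. Spilecki, J. Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. Preprint, 2025.

[20] Z. Qin, C. Jameson, Z. Gong, M. Wakin, Z. Zhu. Quantum state tomography for matrix product density operators. *IEEE Trans. Inf. Theory*, 2024.

[21] Z. Qin, C. Jameson, A. Goldar, M. Wakin, Z. Gong, Z. Zhu. Sample-efficient quantum state tomography for structured quantum states in one dimension. arXiv:2410.02583.

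[22] Z. Qin, Z. Zhu. Quantum state tomography for tensor networks in two dimensions. arXiv:2509.16852.

[23] D. Sutter, M. Berta, M. Tomamichel. Multivariate trace inequalities. *Commun. Math. Phys.*, 2017.

[24] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[25] J. Watrous. *The Theory of Quantum Information*. Cambridge University Press, 2018.

[26] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

[27] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

[28] H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang, M. Caro. Learning quantum states and unitaries of bounded gate complexity. arXiv:2310.19882.

## A Proofs

### A.1 Upper Bound

#### A.1.1 Proof of Proposition 3

We need two lemmas. The first uses a basis of maximal volume, also known as a barycentric spanner [2].

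**Lemma 8.** *Let $\mathcal A$ be a set of Hermitian matrices of trace norm at most $a$, contained in a complex vector space of dimension at most $M$. There is $\Omega\succeq0$ with $\operatorname{tr}\Omega\le aM$ and $A\preceq\Omega$ for all $A\in\mathcal A$.*

*Proof.* Hermitian matrices that are independent over $\mathbb R$ are independent over $\mathbb C$. The real span of $\mathcal A$ therefore has dimension $s\le M$. If $s=0$, take $\Omega=0$. Otherwise, choose $A_1,\dots,A_s$ in the compact closure of $\mathcal A$ to maximize the absolute determinant in a fixed basis of this span. By Cramer's rule, each $A\in\mathcal A$ equals $\sum_ic_iA_i$ with $c_i\in[-1,1]$. Since $c_iA_i\preceq|A_i|$, we may take $\Omega=\sum_i|A_i|$. ∎

**Lemma 9.** *For states $\rho,\sigma$ and complex $z$ with $|z|\ge1$,*
$$\|\sigma+z(\rho-\sigma)\|_1\le\exp\big(4|z|^2d_H^2(\rho,\sigma)\big).$$

*Proof.* Let $u$ and $v$ be the vectorizations of $\sqrt\sigma$ and $\sqrt\rho$. They are unit vectors purifying $\sigma$ and $\rho$, and
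$$s:=1-|\langle u,v\rangle|^2=1-\big(\operatorname{tr}\sqrt\rho\sqrt\sigma\big)^2\le d_H^2(\rho,\sigma).$$
The matrix $\sigma+z(\rho-\sigma)$ is a partial trace of $B=(1-z)uu^\dagger+zvv^\dagger$. Partial traces contract the trace norm of arbitrary matrices, so it suffices to bound $\|B\|_1$.

View $B$ as an operator on a two-dimensional space containing $u$ and $v$. Then
$$\|B\|_2^2=1-2s\operatorname{Re}\big((1-z)\bar z\big),\qquad\det B=z(1-z)s.$$
Consequently,
$$\|B\|_1^2=\|B\|_2^2+2|\det B|\le1+4s|z||1-z|\le1+8s|z|^2\le e^{8s|z|^2}.\qquad∎$$

*Proof of Proposition 3.* Fix an integer $x\ge1$, and let $\mathcal F_x=\{\rho\in\mathcal F:m\,d_H^2(\rho,\sigma)\le x\}$. Define Hermitian matrices $C_j(\rho)$ by
$$\big(\sigma+z(\rho-\sigma)\big)^{\otimes m}=\sum_{j\ge0}z^jC_j(\rho),$$
so that $\rho^{\otimes m}=\sum_jC_j(\rho)$. The trace norm is multiplicative under tensor products. Lemma 9 and Cauchy's formula on the circle $|z|=e$, with $4e^2<30$, give
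$$\|C_j(\rho)\|_1\le e^{30x-j}\qquad(\rho\in\mathcal F_x).\tag{4}$$

Both $C_j(\rho)$ and $\sum_{i\le j}C_i(\rho)$ are matrix-valued polynomials of degree at most $jq$ in the $N$ parameters. Each takes its values in the span of its coefficients, which has dimension at most $M_j=\binom{N+jq}N$. The binomial theorem gives $M_j\,y^{jq}(1-y)^N\le1$ for $y\in(0,1)$. Take $y=e^{-\eta/q}$ with $0<\eta\le1$. Then $1-y\ge\eta/(2q)$, so
$$M_j\le e^{\eta j}(2q/\eta)^N.\tag{5}$$

Set $K=\lceil60x+2\Lambda\rceil+1$. By (5) with $\eta=1/2$,
$$\sum_{j>K}M_j\,e^{30x-j}\le\sum_{j>K}e^{\Lambda+30x-j/2}\le\sum_{i\ge2}e^{-i/2}<1.\tag{6}$$
In particular, $\sum_{j\le K}C_j(\rho)=\rho^{\otimes m}-\sum_{j>K}C_j(\rho)$ has trace norm at most $2$ on $\mathcal F_x$.

Apply Lemma 8 to this partial sum, and separately to each $C_j$ with $j>K$. Adding the resulting operators gives $\Omega_x\succeq0$ that dominates $\rho^{\otimes m}$ for all $\rho\in\mathcal F_x$. By (4) and (6), $\operatorname{tr}\Omega_x\le2M_K+1\le3M_K$.

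Now use (5) with $\eta=1/1920$. Since $K\le60x+2\Lambda+2$, $\Lambda\ge\log4$ and $3840q\le(4q)^6$,
$$\log(3M_K)\le\log3+\frac x{32}+\frac{2\Lambda+2}{1920}+6\Lambda\le\frac x{32}+7\Lambda.$$
Hence there is a state $\omega_x$ with $\rho^{\otimes m}\preceq e^{7\Lambda+x/32}\omega_x$ on $\mathcal F_x$. If $\mathcal F_x$ is empty, any state will do.

Finally, put
$$\omega=\sum_{x\ge1}(e^{1/32}-1)e^{-x/32}\omega_x .$$
The weights sum to one, and $\omega_x\preceq32e^{x/32}\omega$. Given $\rho\in\mathcal F$, take $x=\lfloor m\,d_H^2(\rho,\sigma)\rfloor+1$. Then $\rho^{\otimes m}\preceq32e^{7\Lambda+x/16}\omega$. The proposition follows because $\log32+1/16\le3\Lambda$. ∎

#### A.1.2 Proof of Proposition 4

We may assume that all $\rho_i$ and $\beta_i$ are positive definite. The general case follows by taking limits, since entropy and $d_H$ are continuous and the measurements with a given outcome set form a compact set.

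Let
$$\beta=\sum_ip_i\beta_i,\qquad\xi=\sum_ip_i\,\rho_i\otimes\beta_i,\qquad W=\sum_ip_i\sqrt{\rho_i}\otimes\beta_i .$$
Operators on one system are extended by the identity on the other. We use the pretty good measurement $E_j=p_j\beta^{-1/2}\beta_j\beta^{-1/2}$ [13]. Expanding the Frobenius norm shows that
$$a:=\sum_{i,j}p_i\operatorname{tr}(E_j\beta_i)\operatorname{tr}(\sqrt{\rho_i}\sqrt{\rho_j})=\|\beta^{-1/4}W\beta^{-1/4}\|_2^2 .$$
For real $t$, the matrix $\beta^{-\mathrm it/4}\sqrt\xi\,\beta^{\mathrm it/4}$ has Frobenius norm one. By Cauchy–Schwarz,
$$\sqrt a\ge\sum_ip_i\operatorname{tr}\Big((\sqrt{\rho_i}\otimes\beta_i)\,\beta^{-\frac{1+\mathrm it}4}\sqrt\xi\,\beta^{-\frac{1-\mathrm it}4}\Big).$$
Integrate against $\mu$, and apply (2) with $Z_1=\log(\sqrt{\rho_i}\otimes\beta_i)$, $Z_2=-\frac12\log\beta$ and $Z_3=\frac12\log\xi$. Writing $L_i=\log\xi-\log\beta-\log\rho_i$, we obtain
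$$\sqrt a\ge\sum_ip_i\operatorname{tr}\exp\Big(\log(\rho_i\otimes\beta_i)+\tfrac12L_i\Big)\ge\exp\Big(\tfrac12\sum_ip_i\operatorname{tr}\big((\rho_i\otimes\beta_i)L_i\big)\Big).$$
The second step uses the Peierls–Bogoliubov and Jensen inequalities. The last sum equals $-S(\xi)+S(\beta)+\sum_ip_iS(\rho_i)=-J$. Thus $a\ge e^{-J}$, and the average squared Hellinger distance is $2(1-a)\le2J$. ∎

#### A.1.3 Proof of Theorem 2

**Risk under a prior.** Fix a finite ensemble $(p_i,\rho_i)$ in $\mathcal F$. Put
$$\bar\rho_m=\sum_ip_i\rho_i^{\otimes m},\qquad\bar s=\sum_ip_iS(\rho_i),\qquad J_m=S(\bar\rho_{m+1})-S(\bar\rho_m)-\bar s,$$
with $S(\bar\rho_0)=0$. The quantity $J_m+\bar s$ is the conditional entropy of one copy given $m$ others. Hence $J_m$ is nonincreasing in $m$.

Draw $i$ from $(p_i)$ and take $2m$ copies of $\rho_i$. Call the first half $B$ and the second half $B'$. Apply the measurement of Proposition 4 to $B$, and let $Y$ be its outcome. Then $\mathbb E\,d_H^2(\rho_i,\rho_Y)\le2J_m$. Monotonicity of $J_m$ and data processing give
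$$mJ_{2m}\le\sum_{l=m}^{2m-1}J_l=S(B'|B)-m\bar s\le S(B'|Y)-m\bar s.$$
Given $Y=j$, the state of $B'$ is $\sum_i\Pr(i\mid j)\rho_i^{\otimes m}$. Let $\omega^{(j)}$ be the state given by Proposition 3 for $\sigma=\rho_j$. Applying (1) for each value of $Y$ and averaging, we get
$$S(B'|Y)-m\bar s\le\mathbb E\,D\big(\rho_i^{\otimes m}\,\big\|\,\omega^{(Y)}\big)\le10\Lambda+\frac m{16}\,\mathbb E\,d_H^2(\rho_i,\rho_Y)\le10\Lambda+\frac{mJ_m}8 .$$
Thus $u_m=mJ_m$ satisfies $u_{2m}\le20\Lambda+u_m/4$.

By (1) and Proposition 3 for one copy, $u_1\le J_0\le10\Lambda+1/8\le27\Lambda$. Induction gives $u_m\le27\Lambda$ when $m$ is a power of two. By monotonicity, $J_m\le54\Lambda/m$ for every $m\ge1$. Proposition 4 therefore provides a measurement of average risk at most $108\Lambda/m$.

**Worst-case risk.** The state space is compact, so for each $\eta>0$ the family $\mathcal F$ has a finite $\eta$-net $\mathcal N\subseteq\mathcal F$ for $d_H$. The average risk is bilinear in the prior on $\mathcal N$ and the measurement with outcomes in $\mathcal N$. Both range over compact convex sets. By the minimax theorem, a single measurement has risk at most $108\Lambda/m$ at every point of $\mathcal N$.

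Replacing $\rho\in\mathcal F$ by a nearest point of $\mathcal N$ changes the law of the outcome by at most $m\eta$ in total variation. It changes the loss, which lies in $[0,2]$, by at most $3\eta$. The risk on $\mathcal F$ is therefore at most $108\Lambda/m+(2m+3)\eta$. This is below $110\Lambda/m$ for small $\eta$. The bound on $m(\mathcal F,\varepsilon)$ follows from Markov's inequality and $d_{\rm tr}\le d_H$. ∎

### A.2 Proof of Theorem 6

**Lemma 10.** *There is a universal $p_0$ such that, for all integers $h\ge1$ and $p\ge p_0$, there is a set $\mathcal O$ of at least $\max\{16,p^{h^2/16}\}$ real symmetric $2h\times2h$ matrices with the following properties. Each $O\in\mathcal O$ satisfies $O^2=I$ and $\operatorname{tr}O=0$. Distinct $O,O'\in\mathcal O$ satisfy*
$$0\le\frac{\operatorname{tr}(OO')}{2h}\le1-p^{-1/2}.$$

*Proof.* Take a maximal set of real symmetric $h\times h$ matrices $Y$ with $\|Y\|\le1/2$ and pairwise $\|Y-Y'\|_2^2\ge2hp^{-1/2}$. To each of them associate
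$$O=\begin{pmatrix}Y&\sqrt{I-Y^2}\\\sqrt{I-Y^2}&-Y\end{pmatrix}.$$
Then $O^2=I$ and $\operatorname{tr}O=0$. Since $\sqrt{I-Y^2}\succeq\frac{\sqrt3}2I$, we have $\operatorname{tr}(OO')/(2h)\ge\frac34-\frac14>0$. The upper bound follows from
$$4h-2\operatorname{tr}(OO')=\|O-O'\|_2^2\ge2\|Y-Y'\|_2^2 .$$

It remains to count. Let $Z$ be symmetric, with its $s=h(h+1)/2$ upper triangular entries independent and uniform in $[-1,1]$. For a universal $\kappa$, we have $\|Z\|\le\kappa\sqrt h$ with probability at least $1/2$ [24, Section 4.4]. On this event, maximality puts $Z/(2\kappa\sqrt h)$ within squared distance $2hp^{-1/2}$ of a chosen $Y$.

For a fixed $Y$, this confines the $s$ entries to a Euclidean ball of radius $4\kappa p^{-1/4}\sqrt s$. The unit ball of $\mathbb R^s$ has volume at most $(2\pi e/s)^{s/2}$, so this has probability at most $(9\kappa p^{-1/4})^s$. Hence
$$|\mathcal O|\ge\tfrac12\big(p^{1/4}/(9\kappa)\big)^s\ge p^{s/8}\ge\max\{16,p^{h^2/16}\}$$
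once $p$ exceeds a universal constant. ∎

We now prove part (a). Put $h=\lfloor d/2\rfloor\ge d/3$.

**Layout.** Let $L\ge0$ be the largest integer such that
$$2(2L+1)^\nu+4(2^L-1)\le r.\tag{7}$$
It exists because $r\ge2$. Maximality and the inequality $(2L+3)^2\le12.5\cdot2^L$ give $r/33\le2^L\le r$. Set
$$b=2L+1,\qquad\ell=\lfloor w/b\rfloor-4,\qquad p=\ell^\nu.$$
Since $b\le5\log r$, the hypothesis $w\ge C\log^2r$ with $C$ large ensures that $\ell b\ge w/2$ and $p\ge\sqrt n\ge p_0$. Let $\mathcal O$ be given by Lemma 10.

Call a site a *center* if all its coordinates lie in $\{3b+1,\dots,(\ell+3)b\}$. Its *color* is its vector of residues modulo $b$. There are $b^\nu$ colors, with $p$ centers each. The $2\nu$ *arms* of a center consist of the next $L$ sites in each axis direction. Centers of the same color, together with their arms, occupy disjoint sets of sites.

The first $2b$ sites of the first row are *flag* sites. They meet no center and no arm. Since $b^\nu\le2^{2b}$, we can give each color $\gamma$ its own string $f_\gamma\in\{0,1\}^{2b}$.

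**The states.** For each color $\gamma$, let $\Pi_\gamma$ be the tensor product of:

- $|f_\gamma\rangle\langle f_\gamma|$ on the flag sites;
- the projector onto the first $2h$ basis vectors at each center of color $\gamma$;
- the projector onto $\operatorname{span}\{|0\rangle,|1\rangle\}$ at every other site.

These projectors are mutually orthogonal and have equal rank. Let $\Pi=\sum_\gamma\Pi_\gamma$.

A *word* $x$ assigns a matrix $x_{v,a}\in\mathcal O$ to each center $v$ and each address $a\in\{0,1\}^{2\nu L}$. Its length is
$$M=(\ell b)^\nu2^{2\nu L}\ge c\,nr^{2\nu}.$$
Regarding $x_{v,a}$ as an operator on the first $2h$ basis vectors at $v$, define
$$Y_v=\sum_a|a\rangle\langle a|_{\text{arms of }v}\otimes x_{v,a},\qquad X_{x,\gamma}=\Pi_\gamma\prod_{v\text{ of color }\gamma}Y_v,\qquad X_x=\sum_\gamma X_{x,\gamma}.$$
The operator $X_x$ is Hermitian and traceless, and $X_x^2=\Pi$. With $t=17\varepsilon\le1$, it follows that
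$$\rho_x=(\Pi+tX_x)/\operatorname{tr}\Pi$$
is a state.

**Bond dimension.** Each $\Pi_\gamma$ is a product operator. To represent $Y_v$, let each arm site project onto its bit and pass toward $v$ that bit together with all bits further out. The $i$-th edge from the center then has dimension $2^{L-i+1}$. The operator $X_{x,\gamma}$ has these dimensions on the arms of color $\gamma$, and dimension one elsewhere.

For each $i\in[L]$, a given edge is the $i$-th edge of an arm for at most two centers. Summing over all colors, the bond dimension of $\rho_x$ on any edge is at most
$$2b^\nu+2\sum_{i=1}^L2^{L-i+1}=2b^\nu+4(2^L-1).$$
By (7), $\rho_x\in\mathcal F(G,d,r)$.

**Separation.** At most $2^M|\mathcal O|^{M/2}$ words lie at Hamming distance less than $M/2$ from a given word. Greedy selection gives a code $\mathcal X$ of minimum distance at least $M/2$ and size at least $2^{-M}|\mathcal O|^{M/2}\ge|\mathcal O|^{M/4}$. Thus
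$$\log|\mathcal X|\ge\frac{Mh^2\log p}{64}\ge c\,nd^2r^{2\nu}\log n.\tag{8}$$

Take distinct $x,x'\in\mathcal X$. Let $\delta_v$ be the fraction of addresses at $v$ where they differ, and let $\delta_\gamma$ be the mean of $\delta_v$ over the centers of color $\gamma$. The mean of $\delta_\gamma$ over colors is at least $1/2$. Since the arms of one color are disjoint, the trace factorizes:
$$\frac{\operatorname{tr}(X_{x,\gamma}X_{x',\gamma})}{\operatorname{tr}\Pi_\gamma}=\prod_{v\text{ of color }\gamma}\mathbb E_a\frac{\operatorname{tr}(x_{v,a}x'_{v,a})}{2h}\le\prod_{v\text{ of color }\gamma}\Big(1-\frac{\delta_v}{\sqrt p}\Big)\le e^{-\sqrt p\,\delta_\gamma}\le1-\frac{\delta_\gamma}2.$$
Here $a$ is uniform, and all factors are nonnegative by Lemma 10.

Averaging over colors gives $\operatorname{tr}(X_xX_{x'})\le\frac34\operatorname{tr}\Pi$, so $\|X_x-X_{x'}\|_2^2\ge\frac12\operatorname{tr}\Pi$. Since $\|X_x-X_{x'}\|\le2$, we get $\|X_x-X_{x'}\|_1\ge\frac14\operatorname{tr}\Pi$. Therefore
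$$d_{\rm tr}(\rho_x,\rho_{x'})\ge t/8>2\varepsilon.$$

**Information.** We finish with the usual combination of the Holevo and Fano inequalities, as in [12]. On the range of $\Pi$, the operator $X_x$ has eigenvalues $\pm1$ with equal multiplicity. Hence
$$D\big(\rho_x\,\big\|\,\Pi/\operatorname{tr}\Pi\big)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t)\le t^2.$$
By (1), a measurement of $m$ copies has mutual information at most $mt^2$ with a uniform $x\in\mathcal X$. An $\varepsilon$-accurate estimate identifies $x$. Fano's inequality therefore gives $mt^2\ge\frac23\log|\mathcal X|-\log2$. Together with (8), this proves (a).

For (b), make all $n$ sites centers of a single color, with no arms and no flag. Then $\Pi$ and $X_x$ are product operators, so $\rho_x$ has bond dimension two on any connected graph. The separation and information steps apply with $M=p=n$. ∎

### A.3 Proof of Theorem 7

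By restricting each site to two dimensions, we may take $d=2$. For a unit vector $u\in\mathbb R^3$, let $O(u)=u^{(1)}\sigma_x+u^{(2)}\sigma_y+u^{(3)}\sigma_z$, where $\sigma_x,\sigma_y,\sigma_z$ are the Pauli matrices. Let $\mathbf u=(u_v)_{v\in V}$ consist of independent uniform unit vectors, and put
$$X_{\mathbf u}=\bigotimes_vO(u_v),\qquad\rho_{\mathbf u}=\frac{I+X_{\mathbf u}}{2^n},\qquad\rho_0=\frac I{2^n}.$$
These states belong to $\mathcal F(G,2,2)$, and $d_{\rm tr}(\rho_{\mathbf u},\rho_0)=1/2$.

The matrix $g_u=\mathrm iO(u)$ lies in $SU(2)$. For an integer $\lambda\ge0$, let $\pi_\lambda$ be the irreducible unitary representation of $SU(2)$ of dimension $\lambda+1$. For $\boldsymbol\lambda=(\lambda_v)_{v\in V}$, write $\pi_{\boldsymbol\lambda}(\mathbf u)=\bigotimes_v\pi_{\lambda_v}(g_{u_v})$.

**Lemma 11.** *For every matrix $B$ of the appropriate size,*
$$\mathbb E_{\mathbf u}\big|\operatorname{tr}\big(B\,\pi_{\boldsymbol\lambda}(\mathbf u)\big)\big|^2\le\|B\|_2^2\prod_v(1+\lambda_v/2)^{-1/2}.$$

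*Proof.* Regard $\pi_{\boldsymbol\lambda}(\mathbf u)$ as a random vector for the Frobenius inner product. We must bound the norm of its second moment operator. By independence, this operator is a tensor product over sites, so it suffices to treat one site.

The nonzero eigenvalues for one site are those of the integral operator on the sphere, with uniform probability measure, whose kernel is
$$\operatorname{tr}\pi_\lambda(g_u^{-1}g_{u'})=U_\lambda(u\cdot u').$$
This identity is the character formula for $SU(2)$. Here $U_\lambda$ is the Chebyshev polynomial of the second kind, and $\frac12\operatorname{tr}(g_u^{-1}g_{u'})=u\cdot u'$.

Gegenbauer's connection formula [1, Section 7.1] expands $U_\lambda$ in Legendre polynomials:
$$U_\lambda=\sum_{0\le j\le\lambda/2}\frac{(1/2)_j}{j!}\cdot\frac{(\lambda-j)!}{(3/2)_{\lambda-j}}\cdot\big(2(\lambda-2j)+1\big)P_{\lambda-2j},$$
where $(\cdot)_j$ is the rising factorial. The kernel $(2l+1)P_l(u\cdot u')$ is the orthogonal projector onto spherical harmonics of degree $l$. The nonzero eigenvalues are therefore the products of the two fractions.

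The first fraction is at most one. The second equals $\prod_{i=1}^{\lambda-j}\frac{2i}{2i+1}$. Since $\big(\frac{2i}{2i+1}\big)^2\le\frac i{i+1}$, it is at most $(\lambda-j+1)^{-1/2}\le(1+\lambda/2)^{-1/2}$. ∎

Let $\tau=2^{-nk}\operatorname{tr}$ be the normalized trace on $k$ copies. For $R\subseteq[k]$, let $X_{\mathbf u}^R$ act as $X_{\mathbf u}$ on the copies in $R$ and as the identity on the others.

**Lemma 12.** *There is a universal $a>0$ such that, for every measurement $(E_y)$ on $k$ copies and every $R$ of size $s\ge1$,*
$$\mathbb E_{\mathbf u}\sum_y\big|\tau(E_yX_{\mathbf u}^R)\big|\le(s+1)^{-an}.$$

*Proof.* At each site, decompose the $s$ qubits indexed by $R$ into isotypic components for $g\mapsto g^{\otimes s}$. Let $p_\lambda$ be the fraction of the dimension occupied by the component of $\pi_\lambda$. Up to a global phase,
$$X_{\mathbf u}^R=\bigoplus_{\boldsymbol\lambda}\pi_{\boldsymbol\lambda}(\mathbf u)\otimes I,$$
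where $I$ acts on the multiplicity spaces and on the copies outside $R$.

Take the diagonal block $\boldsymbol\lambda$ of $2^{-nk}E_y$, trace out the factor on which $I$ acts, and call the result $B_{y,\boldsymbol\lambda}$. Then
$$B_{y,\boldsymbol\lambda}\succeq0,\qquad\sum_y\operatorname{tr}B_{y,\boldsymbol\lambda}=\prod_vp_{\lambda_v},\qquad|\tau(E_yX^R_{\mathbf u})|\le\sum_{\boldsymbol\lambda}\big|\operatorname{tr}\big(B_{y,\boldsymbol\lambda}\,\pi_{\boldsymbol\lambda}(\mathbf u)\big)\big|.$$
Apply Cauchy–Schwarz and Lemma 11 to each term, and use $\|B\|_2\le\operatorname{tr}B$ for $B\succeq0$. This gives
$$\mathbb E_{\mathbf u}\sum_y|\tau(E_yX^R_{\mathbf u})|\le\Big(\sum_\lambda p_\lambda(1+\lambda/2)^{-1/4}\Big)^n.$$

The sum of $\sigma_z$ over the $s$ qubits preserves each isotypic component, and its eigenvalues on component $\lambda$ lie in $[-\lambda,\lambda]$. In the maximally mixed state, it is distributed as a sum $W_s$ of $s$ independent uniform signs. The expression in parentheses is therefore at most
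$$\theta_s=\mathbb E\,(1+|W_s|/2)^{-1/4}.$$
We have $\theta_s<1$ for every $s\ge1$. Each atom of $W_s$ has mass $O(s^{-1/2})$, so splitting at $|W_s|=s^{1/4}$ gives $\theta_s=O(s^{-1/16})$. These two facts imply that $\theta_s\le(s+1)^{-a}$ for all $s\ge1$, with a universal $a>0$. ∎

*Proof of Theorem 7.* Suppose that $k\le\frac a4n\log n$. Fix a measurement on $k$ copies, and expand $\rho_{\mathbf u}^{\otimes k}=2^{-nk}\sum_RX_{\mathbf u}^R$. By Lemma 12, the total variation distance between the outcome laws under $\rho_{\mathbf u}$ and $\rho_0$, averaged over $\mathbf u$, is at most
$$\sum_{s=1}^k\binom ks(s+1)^{-an}\le(k+1)^{\sqrt n}\,2^{-an}+2^k\,n^{-an/2}\le e^{-an/2}.\tag{9}$$
We split the sum at $s=\sqrt n$, and the last inequality holds for $n\ge C$.

Consider a learner with $T$ rounds. Let $\mathsf P_{\mathbf u}$ and $\mathsf P_0$ be the laws of its transcript under $\rho_{\mathbf u}$ and $\rho_0$. Changing the state one round at a time bounds $\mathrm{TV}(\mathsf P_{\mathbf u},\mathsf P_0)$ by the sum over rounds of the expected one-round distance, with the history drawn under $\rho_0$. That history is independent of $\mathbf u$. We may therefore apply (9) for each history, which gives
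$$\mathbb E_{\mathbf u}\,\mathrm{TV}(\mathsf P_{\mathbf u},\mathsf P_0)\le Te^{-an/2}.$$

No estimate is within trace distance $1/5$ of both $\rho_{\mathbf u}$ and $\rho_0$. A successful learner thus has $\mathrm{TV}(\mathsf P_{\mathbf u},\mathsf P_0)\ge1/3$ for every $\mathbf u$. It follows that $T\ge e^{an/2}/3\ge e^{an/4}$ for $n\ge C$. The theorem holds with $c=a/4$. ∎
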